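# THE LOSS OF EFFICIENCY OF LEAST CHANGE SECANT UPDATES OVER CONJUGATE STEPS

Claude

*Autonomous unpublished manuscript*

**Abstract**

A secant update is efficient if it is Pareto optimal for the distances from unity of its sizing factor and of the eigenvalues of the scaled update. Wolkowicz and Zhao showed that the efficient updates fill a two parameter region. We determine how far this result extends from one update to a run of updates along prescribed conjugate steps, where the last matrix is compared with the first. Updates are assumed positive definite and their data nondegenerate.

Any two updates from the region with different Shanno parameters can be arranged, in four variables, into a run of two steps that is dominated. The loss is unbounded, even in the convex class. For $m$ unsized steps that have parameters $\beta_k\in(0,1)$ and change $2m$ eigenvalues, the worst case factor by which all of these eigenvalues can be improved at once lies between $L$ and $L+1$, where $1/L=(\prod\beta_k)^{1/m}+(\prod(1-\beta_k))^{1/m}$.

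We then find all rules, based on the current curvature data alone, whose runs are efficient for every length and dimension. They form a single arc, which passes from the sized DFP update through the DFP, Hoshino and BFGS updates to the inverse sized BFGS update. No continuity of the rule is assumed.

**Key words:** least change secant methods, multicriteria efficiency, conjugate steps, Shanno's family, sizing, proper efficiency.

## 1 Introduction

We study least change secant methods for the problem

$$(P)\qquad \min_{x\in\Re^n} f(x).$$

These methods maintain a symmetric positive definite (spd) approximation $B_c$ of the Hessian. After a step $s$, with change of gradient $y$, they replace it by a matrix $B_+$ with $B_+s=y$ that is close to $B_c$, or to a sized matrix $tB_c$.

Multicriteria optimization lets one discuss closeness without choosing a measure. Byrd [2] took the distances from 1 of the eigenvalues of $B_c^{-1}B_+$ as separate objectives. He found that the efficient updates are the part of the Broyden class on one side of the symmetric rank one (SR1) update. Wolkowicz and Zhao [19] allowed sizing, added the objective $|t-1|$, and obtained the two parameter *Self-Scaling Efficient Region*. It contains the convex class, the Oren–Luenberger updates [13] and the optimally conditioned updates [14].

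These theorems concern one step, whereas the aim of least change is to retain information over many. We ask whether a succession of efficient updates is an efficient change of the initial matrix. We take the steps to be conjugate, because every self-scaling Broyden update then retains the earlier secant equations, up to the sizing factors. The last matrix can therefore be compared with all matrices that hold the same information.

Positive results are known for the BFGS and DFP updates. Successive updates along conjugate steps give Schnabel's block updates [17]; see [9, 10]. Fletcher's variational characterization [7] extends to the block case [15]. Thus the efficiency of unsized BFGS and DFP runs is essentially known. We are not aware of earlier results showing that a run of efficient updates can be dominated.

We prove three results.

1. Any change of Shanno's parameter [18] can destroy efficiency in two steps (Theorem 2.2). This affects every fixed Broyden parameter strictly between DFP and BFGS.
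2. For unsized updates strictly inside the convex class, the worst case loss is given, to within an additive 1, by an explicit and unbounded function of the parameters (Theorem 2.3). Here the run is assumed to change the maximal number of eigenvalues.
3. The memoryless rules that are efficient over all runs form one arc (Theorem 3.1). Without sizing, these rules sweep out exactly the convex class.

We also show that the proper efficiency asserted in [19, Theorem 3.4] fails at the two ends of the arc, already for one step.

Section 1.1 gives the definitions. Section 2 constructs dominated runs and measures their loss. Section 3 derives the arc.

### 1.1 Preliminaries

We scale each pair $(s,y)$ so that $b=y^Ts=1$, and set $a=y^TB_c^{-1}y$ and $c=s^TB_cs$. We always assume $ac>1$; this excludes only the degenerate case in which $y$ is parallel to $B_cs$. The self-scaling Broyden class is

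$$B_+(t,\phi)=t\Big(B_c-\frac{B_css^TB_c}{c}+(1-\phi)\,c\,ww^T\Big)+yy^T,\qquad w=y-\frac{B_cs}{c}. \tag{1.1}$$

As in [19], $\phi=0$ is DFP and $\phi=1$ is BFGS.

A *move* is a quadruple $(a,c,t,\phi)$ with $a,c,t>0$, $ac>1$ and $\phi<ac/(ac-1)$. The last inequality says that (1.1) is spd. A move is *unsized* if $t=1$. With each move we associate

$$d=tc-1,\qquad \theta=\frac{\phi}{tc},\qquad \kappa=1-\theta d,\qquad g=\frac{tc}{ac/(ac-1)-\phi}>0.$$

Substitution gives

$$1+\theta g>0,\qquad \frac ta=1+d-\frac{g}{1+\theta g}=1+\frac{d-\kappa g}{1+\theta g}. \tag{1.2}$$

We call a move *admissible* if $\kappa\ge0$. This says that $\phi$ lies in Byrd's efficient class for $tB_c$ [19, Theorem 2.5]. Hence every efficient move is admissible.

The *Shanno parameter* of a move is $\beta=\theta/\kappa\in\Re\cup\{\infty\}$. (The parameter used in [18] is $1/(1-\beta)$.) For finite $\beta$,

$$\kappa=\frac1{1+\beta d},\qquad \phi=\frac{\beta tc}{1-\beta+\beta tc}. \tag{1.3}$$

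The values $\beta=0,\frac12,1,\infty$ give the DFP, Hoshino [11], BFGS and SR1 updates of $tB_c$.

A *run* of length $m$ consists of an spd matrix $B_0$, pairs $(s_k,y_k)$ with $s_i^Ty_j=\delta_{ij}$, and matrices $B_1,\dots,B_m$. Each $B_k$ is obtained from $B_{k-1}$ and $(s_k,y_k)$ by a move $(a_k,c_k,t_k,\phi_k)$. Such pairs are exactly the normalized conjugate steps on a strictly convex quadratic.

Let $T=t_1\cdots t_m$, order eigenvalues decreasingly, and consider

$$\begin{array}{ll}\min\limits_{\bar t,\bar B}&\left\{\begin{array}{l}|\lambda_i((\bar tB_0)^{-1}\bar B)-1|,\quad i=1,\dots,n,\\ |\bar t-1|\end{array}\right.\\[2mm] \text{subject to}&\bar Bs_k=B_ms_k\ \ (k=1,\dots,m),\quad \bar B=\bar B^T,\quad \bar t>0.\end{array}\tag{1.4}$$

The run is *dominated* if some feasible point is at least as good as $(T,B_m)$ in every objective and better in one. Otherwise it is *efficient*. For $m=1$, (1.4) is problem (3.1) of [19]. For an unsized run, a dominating point must have $\bar t=1$, and we get Byrd's problem with the $m$ equations $\bar Bs_k=y_k$.

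A *rule* is a set of moves that contains at least one move for each $(a,c)$. A run of the rule may use any of its moves. Thus rules have no memory, but they may be discontinuous or randomized.

## 2 Dominated Runs

We first give a normal form, which allows runs to be built backwards from the last matrix.

**Lemma 2.1** *After a linear change of variables, every run has $B_m=I$ and $TB_0=M_0$, where*

$$M_m=I,\quad M_{k-1}=M_k+E_k,\quad E_k=d_ke_ke_k^T+e_kv_k^T+v_ke_k^T+\theta_kv_kv_k^T. \tag{2.1}$$

*The vectors $e_k$ are orthonormal and parallel to the $s_k$, and*

$$v_k\perp e_1,\dots,e_k,\qquad v_k^TM_k^{-1}v_k=g_k. \tag{2.2}$$

*Conversely, any $m$ moves, together with any vectors satisfying (2.2), come from a run.*

**Proof.** Put $T_k=t_{k+1}\cdots t_m$, $M_k=T_kB_k$, $\tilde s_k=T_k^{-1/2}s_k$ and $\tilde y_k=T_k^{1/2}y_k$. Then $M_k$ is the unsized update of $M_{k-1}$ for the pair $(\tilde s_k,\tilde y_k)$, with parameter $\phi_k$ and data $(a_k/t_k,\,t_kc_k)$.

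The range of this correction lies in the span of $M_{k-1}\tilde s_k$ and $\tilde y_k$. By conjugacy and induction, both vectors are orthogonal to the earlier steps. Hence $M_j\tilde s_k=\tilde y_k$ for $j\ge k$.

Change variables so that $M_m=I$. Then the vectors $e_k=\tilde s_k=\tilde y_k$ are orthonormal. With $v_k=M_{k-1}e_k-(1+d_k)e_k$, formula (1.1) becomes (2.1), and $v_k\perp e_1,\dots,e_k$. If $G=v_k^TM_k^{-1}v_k$, a Schur complement gives

$$\frac1{e_k^TM_{k-1}^{-1}e_k}=1+d_k-\frac G{1+\theta_kG}.$$

By (1.2), this equals $t_k/a_k$ exactly when $G=g_k$. For the converse, the same Schur complement and (1.2) show inductively that each $M_{k-1}$ is spd, and the steps above can be reversed. □

Write $M=M_0=I+E$, $\mathcal S=\mathrm{span}\{e_1,\dots,e_m\}$ and $\mathcal F=\mathcal S^\perp$. A feasible point of (1.4) corresponds to a *competitor*

$$C=r\bar B=rI\oplus X\ \text{ on }\ \mathcal S\oplus\mathcal F,\qquad r=T/\bar t,$$

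where $X$ is any symmetric matrix. We compare $\bar\lambda_i=\lambda_i(M^{-1}C)$ with $\lambda_i=\lambda_i(M^{-1})$.

We use the usual first order perturbation formula. If $C=I+\epsilon\dot C+o(\epsilon)$, an eigenvalue $\lambda$ of $M^{-1}$ gives rise to eigenvalues $\lambda(1+\epsilon\delta_j)+o(\epsilon)$. The $\delta_j$ are the eigenvalues of the compression of $\dot C$ to the eigenspace of $\lambda$.

Let $P=(v_k^Te_j)_{k,j}$, which is strictly upper triangular. Let the rows of $Q_0$ be the $\mathcal F$-components of the $v_k$. Let $\hat d,\hat\theta,\hat\kappa,\hat\beta$ be the diagonal matrices of the $d_k,\theta_k,\kappa_k,\beta_k$. Summing (2.1) gives

$$E=\begin{pmatrix}D&Q\\Q^T&Q^T\Theta Q\end{pmatrix},\qquad\begin{aligned}D&=\hat d+P+P^T+P^T\hat\theta P,\\ Q&=(I+P^T\hat\theta)Q_0,\\ \Theta&=(I+\hat\theta P)^{-1}\hat\theta\,(I+P^T\hat\theta)^{-1}.\end{aligned}\tag{2.3}$$

On the span of $e_k$ and $v_k$, the determinant of $E_k$ is $-\kappa_k\|v_k\|^2$. So, for admissible moves, $E$ has at most $m$ positive and at most $m$ negative eigenvalues.

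### 2.1 Two Steps

**Theorem 2.2** *Take any two admissible moves with $\beta_1\ne\beta_2$, labelled so that $\beta_2\ne\infty$. For every $n\ge4$ there is a dominated run with these two moves. The dominating point is spd and has $\bar t=T$. It keeps the unit eigenvalues and moves every other eigenvalue strictly toward 1, without crossing 1.*

**Proof.** It suffices to treat $n=4$, since an identity block can be appended. Let $f_1,f_2$ be an orthonormal basis of $\mathcal F$, and set $v_2=\sqrt{g_2}\,f_2$. Since $\kappa_2>0$, the matrix $E_2$ has eigenvalues $\mu_+>0>\mu_->-1$ on $\mathrm{span}\{e_2,f_2\}$. Let $u_\pm$ be corresponding unit eigenvectors. For small $x=x_+u_++x_-u_-$, set

$$v_1=\gamma f_1+x,\qquad \gamma=\Big(g_1-\frac{x_+^2}{1+\mu_+}-\frac{x_-^2}{1+\mu_-}\Big)^{1/2}>0.$$

By Lemma 2.1, each such $x$ gives a run with the prescribed moves, and $Q$ is nonsingular. We shall find a dominated run on a circle $\|x\|=\text{const}$.

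*Step 1: $E$ has simple eigenvalues for all but finitely many $x$.* The vector $\xi e_1+z$, with $z\perp e_1$, is an eigenvector for $\mu$ when

$$(\mu-d_1)\xi=v_1^Tz,\qquad(\mu I-E_2)z=\sigma v_1,\qquad\text{where }\sigma=\xi+\theta_1v_1^Tz.$$

Suppose $\mu$ is multiple. Then it has an eigenvector with $\sigma=0$. This vector is determined by its component $z\neq0$, which is an eigenvector of $E_2$ on $e_1^\perp$. The eigenvalues $\mu_+,0,\mu_-$ of $E_2$ on that space are simple. So $\mu$ is one of them, and $\mu$ also has an eigenvector with $\sigma=1$.

It follows that $v_1$ is orthogonal to the kernel of $\mu I-E_2$. Since $\gamma>0$, we have $\mu\ne0$. Suppose $\mu=\mu_+$; the other case is the same. Then $x_+=0$, and the eigenvector with $\sigma=1$ has

$$\rho:=v_1^Tz=\frac{\gamma^2}{\mu_+}+\frac{x_-^2}{\mu_+-\mu_-}=\frac{g_1}{\mu_+}+\frac{\mu_-(1+\mu_+)}{\mu_+(\mu_+-\mu_-)(1+\mu_-)}\,x_-^2 .$$

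The remaining equation $(\mu_+-d_1)(1-\theta_1\rho)=\rho$ has at most one solution $\rho$. So there are at most two possible values of $x_-$.

Fix a small circle about $0$ that avoids the exceptional points. On it, let $\nu_1>\nu_2\ge0\ge\nu_3>\nu_4$ be the eigenvalues of $E$. Let $z_i$ be unit eigenvectors, and let $\bar z_i$ be their projections on $\mathcal F$.

*Step 2: no $\bar z_i$ is zero, no three are parallel, and they do not form two parallel pairs.* Since $Q$ is nonsingular, $E$ has no eigenvector in $\mathcal S$ or in $\mathcal F$. Hence $\bar z_i\ne0$. If three projections were parallel, a nonzero vector of $\mathcal F$ would be orthogonal to three eigenvectors, and so would be the fourth.

Suppose there are two parallel pairs. Each pair of eigenvectors then spans an invariant plane that meets $\mathcal S$ in a line. The two planes are orthogonal. So the orthogonal projector on one of them has the form $\Pi_1\oplus\Pi_2$, with $\Pi_1$ of rank one.

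This projector commutes with $E$. By (2.3), $\Pi_1Q=Q\Pi_2$, and $\Pi_1$ commutes with $D$, $QQ^T$ and $\Theta$. These three $2\times2$ matrices therefore commute with each other. With $p=e_2^Tx$,

$$D=\begin{pmatrix}d_1&p\\p&d_2+\theta_1p^2\end{pmatrix},\qquad\Theta=\begin{pmatrix}\theta_1+\theta_1^2\theta_2p^2&-\theta_1\theta_2p\\-\theta_1\theta_2p&\theta_2\end{pmatrix},$$

and

$$(D\Theta)_{12}-(D\Theta)_{21}=p\,(\theta_2\kappa_1-\theta_1\kappa_2).$$

Since $\beta_1\ne\beta_2$, we get $p=0$. Then $D=\hat d$ and $\Theta=\hat\theta$, and these are not both scalar. So $QQ^T$ is diagonal, which means $f_2^Tx=0$. This gives $x=0$, a contradiction.

*Step 3: choice of $x$.* Let $[ij]=\det(\bar z_i,\bar z_j)$, and let $\Delta_k=[12][2k][k1]$ for $k=3,4$. These products do not depend on the signs of the eigenvectors, so they are continuous on the circle.

Changing the signs of $e_2$ and $f_2$ carries $E(x)$ to $E(-x)$ and reverses the orientation of $\mathcal F$. Thus $\Delta_3-\Delta_4$ is an odd function of $x$. Choose a point of the circle where it vanishes.

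If $\Delta_3=\Delta_4\ne0$, write $\bar z_k=\alpha_k\bar z_1+\alpha_k'\bar z_2$. Then $\Delta_k=[12]^3\alpha_k\alpha_k'$. In these coordinates, one of the quadratic forms $\pm\alpha\alpha'$ vanishes at $\bar z_1,\bar z_2$ and is negative at $\bar z_3,\bar z_4$.

If $\Delta_3=\Delta_4=0$, then $[12]=0$. Otherwise each of $\bar z_3,\bar z_4$ would be parallel to $\bar z_1$ or $\bar z_2$, contrary to Step 2. The form $-\det(\bar z_1,\cdot)^2$ now has the same properties.

In either case, adding a small multiple of the identity gives a symmetric $Z$ with

$$\bar z_i^TZ\bar z_i>0\quad(i=1,2),\qquad\bar z_i^TZ\bar z_i<0\quad(i=3,4).$$

*Step 4: the competitor.* Let $C=I\oplus(I+\epsilon Z)$, with $\epsilon>0$ small. The two eigenvalues $1/(1+\nu_i)\le1$, $i=1,2$, increase, and the other two decrease. If none of the four was equal to 1, we are done.

Otherwise exactly one has left 1, and we restore it by the device of [19, Lemma 2.4]. Suppose three eigenvalues of $M^{-1}C$ now exceed 1, and let $\mathcal V$ be the span of their eigenvectors. Choose $0\ne f\in\mathcal F\cap M\mathcal V$, and replace $C$ by $C-\eta ff^T$. The fourth eigenpair is unchanged. As $\eta$ grows, the other three eigenvalues are nonincreasing and their sum tends to $-\infty$. Stop when the smallest of them reaches 1. If instead three eigenvalues are below 1, use $C+\eta ff^T$. □

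### 2.2 Size of the Loss

We say that an unsized run *loses the factor* $K>1$ if some competitor with $r=1$ satisfies

$$1\le\bar\lambda_i\le\lambda_i/K\ \text{ if }\lambda_i>1,\qquad K\lambda_i\le\bar\lambda_i\le1\ \text{ if }\lambda_i<1,\qquad\bar\lambda_i=1\ \text{ if }\lambda_i=1.$$

**Theorem 2.3** *Let $\beta_1,\dots,\beta_m\in(0,1)$, and let*

$$L=\Big[\Big(\prod_k\beta_k\Big)^{1/m}+\Big(\prod_k(1-\beta_k)\Big)^{1/m}\Big]^{-1}.$$

*Consider the unsized runs with these Shanno parameters for which $B_0^{-1}B_m$ has $2m$ eigenvalues different from 1.*

1. *If $1<K<L$, one of these runs, with $n=2m$, loses the factor $K$.*
2. *None of them, in any dimension, loses a factor $K>L+1$.*

By the inequality of the means, $L>1$ unless all $\beta_k$ are equal. For the two parameters $\epsilon$ and $1-\epsilon$ we have $L=1/(2\sqrt{\epsilon(1-\epsilon)})$. Thus two updates from the convex class can lose an arbitrarily large factor in all four eigenvalues.

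**Proof.** To prove 1., first take one unsized step in $\Re^2$, with parameter $\beta\in(0,1)$. From (1.1) and (1.3),

$$\det(B_c^{-1}B_+)=\delta:=\frac{\beta+(1-\beta)a}{1-\beta+\beta c},\qquad\operatorname{trace}(B_c^{-1}B_+)=a+c\,\delta.$$

As $a,c\to\infty$ with fixed ratio, the eigenvalues satisfy

$$\lambda_+\sim a/\beta,\qquad1/\lambda_-\sim c/(1-\beta). \tag{2.4}$$

Now set $\beta=L(\prod\beta_k)^{1/m}$, so that $1-\beta=L(\prod(1-\beta_k))^{1/m}$. These two identities are the consistency conditions for the cyclic systems

$$\frac{a_k}{\beta_k}=L\,\frac{a_{k+1}}{\beta},\qquad\frac{c_k}{1-\beta_k}=L\,\frac{c_{k+1}}{1-\beta}\qquad(k \bmod m).$$

Fix positive solutions. Let $B_0$ have $m$ diagonal blocks of order two, and let the $k$th pair lie in the $k$th block, with data $(Na_k,Nc_k)$. Each update changes only its own block.

As competitor, take the matrix obtained from the same pairs with the constant parameter $\beta$. By (2.4), as $N\to\infty$, the ratio $\lambda_i/\bar\lambda_i$ tends to $L$ for $i\le m$ and to $1/L$ for $i>m$. The $\bar\lambda_i$ tend to $\infty$ and $0$, respectively. This proves 1.

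To prove 2., suppose that $C=I\oplus X$ shows a loss of the factor $K$. The moves are admissible by (1.3). So $m$ of the $\lambda_i$ are at least $K$, and $m$ are at most $1/K$.

Since $E$ has rank $2m$, its range is $\mathcal S\oplus\operatorname{range}Q^T$. Compress $M$ and $C$ to this space. By interlacing, the $m$ largest $\bar\lambda_i$ do not increase and the $m$ smallest do not decrease. We may therefore assume that $n=2m$ and $Q$ is nonsingular, with $\bar\lambda_i\le\lambda_i/K$ for $i\le m$ and $\bar\lambda_i\ge K\lambda_i$ for $i>m$.

Let the columns of $U$ and $V$ be orthonormal eigenvectors of $M^{-1}$ for the eigenvalues above and below 1. The product of the $m$ largest $\bar\lambda_i$ is at least $\det(U^TCU)/\det(U^TMU)$. This bound, and its analogue for $C^{-1}$, $M^{-1}$ and $V$, give

$$\det(U^TCU)^{1/m}\le1/K,\qquad\det(V^TC^{-1}V)^{1/m}\le1/K.$$

Split the rows of $U$ and $V$ according to $\mathcal S\oplus\mathcal F$. Complementary minors of an orthogonal matrix have equal modulus, so we may put

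$$p=|\det U_{\mathcal S}|^{2/m}=|\det V_{\mathcal F}|^{2/m},\qquad q=|\det U_{\mathcal F}|^{2/m}=|\det V_{\mathcal S}|^{2/m}.$$

Let $\xi=(\det X)^{1/m}$. Minkowski's determinant inequality gives $p+q\xi\le1/K$ and $q+p/\xi\le1/K$. One of $\xi$ and $1/\xi$ is at least 1, so

$$p+q\le1/K. \tag{2.5}$$

By (2.3), $\Theta^{-1}=D+\hat\beta^{-1}$. Hence the $\mathcal S$-block of $-E^{-1}$ is $-(D-\Theta^{-1})^{-1}=\hat\beta$.

The eigenvalues $\lambda_i/(\lambda_i-1)$ of $-E^{-1}$ are at most $K/(K-1)$ on $U$ and are negative on $V$. The eigenvalues $1/(1-\lambda_i)$ of $I+E^{-1}$ behave in the same way, with $U$ and $V$ exchanged. Thus, in the semidefinite order,

$$\hat\beta\preceq\frac K{K-1}U_{\mathcal S}U_{\mathcal S}^T,\qquad I-\hat\beta\preceq\frac K{K-1}V_{\mathcal S}V_{\mathcal S}^T.$$

Take $m$th roots of determinants, add, and use (2.5). This gives $1/L\le1/(K-1)$. □

## 3 Self-Scaling Efficient Arc

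We now determine which rules are never dominated.

**Theorem 3.1** *All runs of a rule, of every length and in every dimension, are efficient if and only if the rule is one of the following:*

1. *$t=1$ and $\phi=\beta c/(1-\beta+\beta c)$, for a constant $\beta\in[0,1]$;*
2. *$\phi=1$ and $a/t=1+\zeta\log t$, for a constant $\zeta\ge0$;*
3. *$\phi=0$ and $tc=1-\zeta\log t$, for a constant $\zeta\ge0$.*

By monotonicity, the equations in 2. and 3. each have one positive root $t$. For $\zeta=0$ they give the inverse sized BFGS and sized DFP updates [5, 13]. As $\zeta\to\infty$, the root tends to 1. The three families therefore join into one arc,

$$\text{sized DFP}\ \longrightarrow\ \text{DFP}\ \longrightarrow\ \text{Hoshino}\ \longrightarrow\ \text{BFGS}\ \longrightarrow\ \text{inverse sized BFGS},$$

which we call the *Self-Scaling Efficient Arc*. We have not met the members with $0<\zeta<\infty$ elsewhere. Other implicitly defined sizing factors appear in [12].

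The proof needs four lemmas. For a move with finite $\beta$, put $\omega=\kappa(\theta g-d)$. By (1.2),

$$\omega=a/t-1\ \text{ if }\beta=1,\qquad\omega=1-tc\ \text{ if }\beta=0. \tag{3.1}$$

**Lemma 3.2** *Suppose the moves of a run are admissible and have a common finite parameter $\beta$. Then $I+\beta E$ is spd. The matrix*

$$W=-E(I+\beta E)^{-1}=h(M^{-1}),\qquad h(\lambda)=\frac{\lambda-1}{\beta+(1-\beta)\lambda},$$

*has blocks $W_{\mathcal{FF}}=0$ and $W_{\mathcal{SF}}=-(I+\beta D)^{-1}Q$, and $h(\lambda_i)$ has the sign of $\lambda_i-1$. If $E'=E-E_1$, and $W'$ is formed from $E'$ in the same way, then*

$$\operatorname{trace}W=\operatorname{trace}W'+\omega_1+\beta\kappa_1^2\,v_1^T\big[(I+\beta E')^{-1}-(I+E')^{-1}\big]v_1. \tag{3.2}$$

*In particular, $\operatorname{trace}W=\sum_k\omega_k$ if $m=1$ or $\beta\in\{0,1\}$.*

**Proof.** For $\beta=0$ we have $W=-E$ and $\Theta=0$, and the claims are immediate. Let $\beta\ne0$. By (2.3),

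$$I+\beta D=(I+P^T\hat\theta)\,\hat\kappa^{-1}(I+\hat\theta P),$$

which is spd, and $\Theta=\beta(I+\beta D)^{-1}$. So the Schur complement of $I+\beta D$ in $I+\beta E$ is $I$. This shows that $I+\beta E$ is spd, which gives the signs. Block inversion in $\beta W=(I+\beta E)^{-1}-I$ gives the two blocks.

Let $R$ be the restriction of $I+\beta E'$ to $e_1^\perp$. Then

$$I+\beta E=\begin{pmatrix}1/\kappa_1&\beta v_1^T\\\beta v_1&R+\beta^2\kappa_1v_1v_1^T\end{pmatrix}.$$

Its inverse has trace $\kappa_1+\beta^2\kappa_1^2v_1^TR^{-1}v_1+\operatorname{trace}R^{-1}$. Now (3.2) follows from $\kappa_1-1=-\beta\kappa_1d_1$ and $g_1=v_1^T(I+E')^{-1}v_1$. □

**Lemma 3.3** *A run with a common parameter $\beta\in[0,1]$ is efficient in each of the following cases:*

1. *$T=1$;*
2. *$(\log T)\operatorname{trace}W>0$;*
3. *$\beta\in\{0,1\}$ and $\operatorname{trace}W=0$.*

**Proof.** Let $C=rI\oplus X$ be at least as good as the run in every objective. Since $W_{\mathcal{FF}}=0$, we have $\lambda_n\le1$. Hence $\bar\lambda_n\ge\lambda_n>0$, and $C$ is spd.

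We use the majorization form of the Golden–Thompson inequality [1, Section IX.3]: for symmetric $A_1,A_2$, the vector $\lambda(A_1+A_2)$ is majorized by $\log\lambda(e^{A_1}e^{A_2})$. Since $h$ is increasing, this and the trace inequality for ordered eigenvalues give

$$\sum_ih(\lambda_i)\log\bar\lambda_i\ \ge\ \sum_ih(\lambda_i)\,\lambda_i(\log C-\log M)\ \ge\ \operatorname{trace}W(\log C-\log M).$$

Since $W_{\mathcal{FF}}=0$, we have $\operatorname{trace}(W\log C)=(\log r)\operatorname{trace}W$. Therefore

$$\sum_ih(\lambda_i)\log\frac{\bar\lambda_i}{\lambda_i}+(\operatorname{trace}W)\log\frac{\bar t}{T}\ \ge\ 0.$$

In each of the three cases every term is nonpositive, so every term is zero. Thus $\bar\lambda_i=\lambda_i$ for all $i$; when $\lambda_i=1$, this is forced by the objective itself. In cases 1 and 2 we also get $\bar t=T$.

In case 3, equality of the eigenvalues gives $\det C=1$. If $\beta=1$, then $W=M^{-1}-I$ and $\operatorname{trace}WC=0$. Hence

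$$\operatorname{trace}C=\operatorname{trace}M^{-1}C=\operatorname{trace}M^{-1}=n,$$

and $C=I$ by the inequality of the means. If $\beta=0$, then $W=I-M$, and the same argument applies to $C^{-1}$. So no objective is improved. □

**Lemma 3.4** *Suppose a run with $n=2m$ has admissible moves with a common finite parameter, and $(\log T)\operatorname{trace}W<0$. Then some run with the same moves is dominated.*

**Proof.** We first perturb the run so that

(a) $Q$ is nonsingular, and

(b) only scalar matrices commute with both $D$ and $QQ^T$.

For $m=1$ both conditions hold. For $m\ge2$, parametrize the runs by nonzero vectors in $\{e_1,\dots,e_k\}^\perp$, normalized successively by (2.2). The parameter set is connected, and $E$ is real analytic on it. Each condition says that certain minors do not all vanish. So it holds on an open dense set if it holds at one point.

Condition (a) holds when the $v_k$ form a basis of $\mathcal F$. For (b), take $v_k$ parallel to $e_{k+1}$ for $k<m$. Then $QQ^T=g_me_me_m^T$, and $D$ is tridiagonal with nonzero off-diagonal entries. So $e_m$ is a cyclic vector for $D$, and (b) follows. By continuity we may assume (a), (b) and the strict inequality of the lemma.

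By (a) and Lemma 3.2, $W$ is nonsingular and $(W^{-1})_{\mathcal{SS}}=0$. Let $\mathcal C$ be the space of symmetric matrices that commute with $M$. We claim that

$$A\in\mathcal C,\quad A_{\mathcal{FF}}=0\quad\Longrightarrow\quad A\in\Re W. \tag{3.3}$$

Indeed, $G=AW^{-1}$ belongs to $\mathcal C$ and has $G_{\mathcal{FS}}=0$. So $G=G_1\oplus G_2$. Since $G$ commutes with $E$, we have $G_1Q=QG_2$, and $G_1$ commutes with $D$ and $QQ^T$. By (a) and (b), $G$ is scalar.

Let $\pi$ be the orthogonal projection on $\mathcal C$ in the trace inner product. It replaces a matrix by the direct sum of its compressions to the eigenspaces of $M$. By (3.3), the matrices $\pi(0\oplus Z)$ fill the orthogonal complement of $W$ in $\mathcal C$.

Put $\sigma=\operatorname{sign}\log T$ and $\eta=-\sigma\operatorname{trace}W/\operatorname{trace}W^2>0$. Then $-\sigma I-\eta W$ is orthogonal to $W$, so it equals $\pi(0\oplus Z)$ for some symmetric $Z$. Take

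$$C=I+\epsilon\big(\sigma I+(0\oplus Z)\big),\qquad r=1+\epsilon\sigma.$$

We have $\pi(\dot C)=-\eta W$, and so $\bar\lambda_i=\lambda_i(1-\epsilon\eta h(\lambda_i))+o(\epsilon)$. No $h(\lambda_i)$ is zero. For small $\epsilon>0$, every eigenvalue therefore moves toward 1, and so does $\bar t=T/r$. □

Sizing can keep the SR1 update positive definite for all data, so rules with $\beta=\infty$ throughout must also be considered.

**Lemma 3.5** *For any move with $\beta=\infty$, $a>1$ and $c>1$, some run that uses only this move is dominated.*

**Proof.** Here $\kappa=0$ and $\theta=1/d$. By (1.2), $t/a-1$ has the sign of $d$. So either $d>0$ and $t>a>1$, or $d<0$ and $t<1/c<1$.

Inverting all matrices and exchanging $s$ with $y$ carries the SR1 move with data $(a,c,t)$ to the SR1 move with data $(c,a,1/t)$. This exchanges the two cases. It also preserves domination by an spd competitor for which nothing crosses 1. We construct such a competitor, and so may assume $d>0$ and $t>1$.

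We take $n=m+1$ and $\mathcal F=\Re f$, with $\|f\|=1$. We build the run backwards, and $m$ is the total number of moves used. Each $E_k=d(e_k+v_k/d)(e_k+v_k/d)^T$ is positive semidefinite, and $E$ has rank $m$.

Let $v_m=\sqrt g\,f$. Let $z$ be the unit vector along $e_m+v_m/d$, and let $z_0=f-(\sqrt g/d)e_m$. All other $v_k$ will be orthogonal to $z_0$, so $z_0$ spans the kernel of $E$.

Fix an integer $N>4(1+g/d^2)$. For the $N-1$ moves before the last, take $v_k$ parallel to $z$. Let $E^0$ be the sum of the last $N$ matrices $E_k$. Choose an orthonormal basis $z_1,\dots,z_N$ of $\mathrm{span}\{z,e_{m-N+1},\dots,e_{m-1}\}$ such that $z=N^{-1/2}\sum_{j=1}^N z_j$.

For $j=1,\dots,N$ in turn, put in front a group of moves with $v_k=\rho_kz_j$. Since $M_k\succeq I$, (2.2) gives $\rho_k^2\ge g$. So the sum $R_j^2$ of the $\rho_k^2$ over the group can be made arbitrarily large. We arrange that

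$$R_{j+1}\ge2R_j,\qquad2d\,(\|E^0\|+R_j)/R_j^2\le1/N.$$

The other groups annihilate $z_j$, so

$$Ez_j=E^0z_j+\sum_{k\in\text{group }j}\rho_ke_k+\frac{R_j^2}d\,z_j.$$

Let $u$ be a unit eigenvector of $E$ with eigenvalue $\mu>0$. Then

$$|\mu-R_j^2/d|\;|u^Tz_j|\le\|E^0\|+R_j.$$

The inequality $|\mu-R_j^2/d|<R_j^2/(2d)$ holds for at most one $j$. For every other $j$ we get $|u^Tz_j|\le1/N$. Since $f\in\mathrm{span}\{z,z_0\}$ and $u\perp z_0$,

$$|u^Tf|\le|u^Tz|\le2/\sqrt N. \tag{3.4}$$

The eigenvalue 1 of $M^{-1}$ is simple, with eigenvector $z_0$. By the implicit function theorem it persists along a curve $C=(1+\epsilon)I\oplus\xi(\epsilon)$, with $\xi(0)=1$ and $\xi'(0)=-g/d^2$. On this curve,

$$\dot C=I-(1+g/d^2)ff^T.$$

By (3.4), $\dot C$ is positive definite on each of the other eigenspaces. So, for small $\epsilon>0$, the $m$ eigenvalues below 1 all increase, while $\bar t=t^m/(1+\epsilon)$ decreases toward 1. □

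We can now prove Theorem 3.1. The use of direct sums to force a single rate of exchange between objectives is modelled on the theory of completely passive states [16].

**Proof.** The rules in 1. are efficient by Lemma 3.3. For the rules in 2. and 3., (3.1) and Lemma 3.2 give $\operatorname{trace}W=\zeta\log T$, and Lemma 3.3 applies again.

Conversely, suppose all runs of a rule are efficient. Runs of length one show that its moves are admissible. By Theorem 2.2 they have a common parameter $\beta$. By Lemma 3.5, $\beta$ is finite, so $\kappa>0$ for every move.

Let $\Gamma\subset\Re^2$ be the set of points $(\log T,\operatorname{trace}W)$ over the runs of the rule with $n=2m$. Direct sums of normal forms show that $\Gamma$ is closed under addition. By Lemma 3.4, it lies in the union of the closed first and third quadrants.

We claim that $\Gamma$ has a nonzero point in each of these quadrants. First take a move with $c\le\frac12$. If $t\le1$ and $\omega\le0$, then $\theta g\le d\le-\frac12$. From $\kappa>0$ and (1.2) we get the contradiction

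$$d^2\le d\theta g<g<(1+d)(1+\theta g)\le(1+d)^2\le d^2.$$

So $\log t>0$ or $\omega>0$.

Next take a move with $a\le\frac12$. If $t\ge1$ and $\omega\ge0$, then $\theta g\ge d>0$, and (1.2) gives the contradiction $2\le t/a<1+d/(1+d)$. So $\log t<0$ or $\omega<0$. This proves the claim.

Let $p$ and $q$ be any nonzero points of $\Gamma$ in the first and third quadrants. If the segment between them missed the origin, it would enter the open second or fourth quadrant. That quadrant would then contain $ip+jq\in\Gamma$ for some positive integers $i,j$, which is impossible. Hence $\Gamma$ lies on one line through the origin. There are two cases.

*Case (i): the line is $\log T=0$.* Then every move is unsized, and $1/\kappa=1+\beta(c-1)>0$ for all $c>0$. So $0\le\beta\le1$, and the rule is of type 1.

*Case (ii): the line is $\operatorname{trace}W=\zeta\log T$, with $\zeta\ge0$.* Then $\omega=\zeta\log t$ for every move. So the last term of (3.2) must vanish for every run of length two in $\Re^4$. Take $v_1$ to be an eigenvector of $E_2$ with eigenvalue $\mu\ne0$. That term is then

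$$\frac{\beta(1-\beta)\,\kappa_1^2\,\mu\,\|v_1\|^2}{(1+\beta\mu)(1+\mu)}.$$

Hence $\beta\in\{0,1\}$. By (3.1), the rule is of type 2. or 3. □

**Corollary 3.6** *Fix $n\ge4$. For a rule with only unsized moves, all runs of length at most two in $\Re^n$ are efficient if and only if the rule has a constant Shanno parameter $\beta\in[0,1]$.*

**Proof.** Theorem 2.2 gives a common $\beta$. It is finite because $\kappa=1$ when $c=1$, and it lies in $[0,1]$ as in Case (i). The converse is Lemma 3.3. □

For given data, these rules produce exactly the updates of the convex class. However, a fixed $\phi\in(0,1)$ has $\beta=\phi/(\phi+(1-\phi)c)$, which is not constant. So the average of the BFGS and DFP formulas can be dominated after two steps, although neither formula ever is. Fletcher's switching rule [6] and Davidon's optimally conditioned rule [4] can also be dominated after two steps.

The same is true of the selectively sized DFP rule $t=\min(1,1/c)$, which is tested in [19] following [3]. Apply Lemma 3.4 to two moves with $c_1>1>c_2$; then $\log T<0<\operatorname{trace}W$.

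For sized rules in general, no fixed length suffices in Theorem 3.1. Given $m\ge2$, take $\phi=1$ and define $t$ by $\log t=\min(a/t-1,\,m-1)$. This rule is not on the arc. Each $\omega_k$ and each $\log t_k$ exceeds $-1$. So a run of length at most $m$ either has $\operatorname{trace}W=\log T$, or has both quantities positive. By Lemma 3.3 it is efficient.

### 3.1 Proper Efficiency

An efficient point is *proper* [8] if there is a constant such that every gain in one objective is at most that constant times the loss in some other objective. Theorem 3.4 of [19] asserts this for the whole efficient region. The assertion fails on the optimally conditioned curve

$$\phi=\frac{ac}{ac-1}\cdot\frac{tc-1}{tc},$$

which in our notation is $\theta g=d$. This curve contains both ends of the arc.

**Proposition 3.7** *A move with $\theta g=d$ and $t\ne1$ is not properly efficient for (1.4) with $m=1$.*

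**Proof.** Apart from an identity block,

$$M=\begin{pmatrix}1+d&\sqrt g\\\sqrt g&1+d\end{pmatrix}.$$

Take $C=\operatorname{diag}(r,1/r)$ on this block. Then $M^{-1}C$ has the determinant of $M^{-1}$, and its trace is multiplied by $(r+1/r)/2$. The two eigenvalues are distinct, so they change by $O((r-1)^2)$. On one side of $r=1$, the objective $|t/r-1|$ decreases by $t|r-1|+O((r-1)^2)$. The ratio of this gain to any loss is therefore unbounded. □

The strict inequality used in Case (iii) of the proof in [19] becomes an equality on this curve. None of our results depends on that theorem.

## 4 Conclusion

Efficiency for one update leaves two parameters free at every step. Efficiency over all conjugate runs leaves a memoryless rule one constant, chosen once. Without sizing, two steps in four variables already force this. Varying the Shanno parameter can cost an arbitrarily large factor in every eigenvalue that the run changes. Among the rules confined to the optimally conditioned curve, only sized DFP and inverse sized BFGS remain efficient.

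Like the theorems of [2, 19], ours compare update formulas on given pairs $(s,y)$. We do not claim that the pairs in our examples are generated by the method's own line search, and we draw no conclusion about rates of convergence. We have not classified rules with memory, nor closed the gap between $L$ and $L+1$ in Theorem 2.3. The sizing formulas with $0<\zeta<\infty$ have not been tested numerically.

## References

[1] R. BHATIA. *Matrix Analysis.* Springer, New York, 1997.

[2] R.H. BYRD. A multiobjective characterization of the Broyden class. Presented at ORSA/TIMS, 1990. The result is proved in [19].

[3] M. CONTRERAS and R.A. TAPIA. Sizing the BFGS and DFP updates: numerical study. *J. Optim. Theory Appl.*, 78:93–108, 1993.

[4] W.C. DAVIDON. Optimally conditioned optimization algorithms without line searches. *Math. Prog.*, 9:1–30, 1975.

[5] J.E. DENNIS and H. WOLKOWICZ. Sizing and least-change secant methods. *SIAM J. Numer. Anal.*, 30:1291–1314, 1993.

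[6] R. FLETCHER. A new approach to variable metric algorithms. *Computer J.*, 13:317–322, 1970.

[7] R. FLETCHER. A new variational result for quasi-Newton formulae. *SIAM J. Optim.*, 1:18–21, 1991.

[8] A.M. GEOFFRION. Proper efficiency and the theory of vector maximization. *J. Math. Anal. Appl.*, 22:618–630, 1968.

[9] R.M. GOWER and J. GONDZIO. Action constrained quasi-Newton methods. arXiv:1412.8045, 2014.

[10] S. GRATTON, A. SARTENAER, and J. TSHIMANGA. On a class of limited memory preconditioners for large scale linear systems with multiple right-hand sides. *SIAM J. Optim.*, 21:912–935, 2011.

[11] S. HOSHINO. A formulation of variable metric methods. *J. Inst. Math. Appl.*, 10:394–403, 1972.

[12] T. KANAMORI and A. OHARA. A Bregman extension of quasi-Newton updates I: an information geometrical framework. arXiv:1010.2847, 2010.

[13] S.S. OREN and D.G. LUENBERGER. Self-scaling variable metric (SSVM) algorithms, Part I. *Management Sci.*, 20:845–862, 1974.

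[14] S.S. OREN and E. SPEDICATO. Optimal conditioning of self-scaling variable metric algorithms. *Math. Prog.*, 10:70–90, 1976.

[15] M. PAVON. A variational derivation of a class of BFGS-like methods. *Optimization*, 67, 2018.

[16] W. PUSZ and S.L. WORONOWICZ. Passive states and KMS states for general quantum systems. *Comm. Math. Phys.*, 58:273–290, 1978.

[17] R.B. SCHNABEL. Quasi-Newton methods using multiple secant equations. Technical Report CU-CS-247-83, University of Colorado, Boulder, 1983.

[18] D.F. SHANNO. Conditioning of quasi-Newton methods for function minimization. *Math. Comp.*, 24:647–656, 1970.

[19] H. WOLKOWICZ and Q. ZHAO. An all inclusive efficient region of updates for least change secant methods. Technical Report CORR-92-27, University of Waterloo, revised 1993. Also *SIAM J. Optim.*, 5:172–191, 1995. Our numbering refers to the report.
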